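# A SLOW–FAST ITERATION OF ARBITRARY ORDER FOR SMOOTH SINGULARLY PERTURBED LINEAR-CONVEX PROBLEMS WITH SEMIALGEBRAIC CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study a singularly perturbed linear control system with a stable fast part and a convex functional, strongly convex in the control. A problem for the fast subsystem is alternated with a reduced problem for the slow one. For infinitely smooth data and a compact convex semialgebraic control set, $k$ cycles give the optimal control with $L_2$-error $O(\varepsilon^{k/2-\theta})$ for every $\theta>0$. The error is $O(\varepsilon^{k-\theta})$ if the terminal cost is a sum of a slow and a fast term. Nothing is assumed about the times at which the control meets or leaves the constraint. To any prescribed order in $\varepsilon$, the fast problem need be solved only on intervals of total length $O(\varepsilon^{1-\theta})$, which the method locates itself.

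**1.** Dmitriev, Dontchev and Veliov [1] applied a regularized conditional gradient method to control-constrained problems with a small parameter $\varepsilon$ in the derivative. Their error estimate has two terms. The first is a geometric progression whose ratio is in general $1-c\varepsilon$. The second is $O(\varepsilon^i)$ and comes from $i$ steps of Dmitriev's procedure [2], which solves the slow and the fast equations in turn. Thus the small parameter helps the integration and hinders the optimization. We ask whether the optimization itself can be split so that every step gains a power of $\varepsilon$.

Without control constraints, approximations of any order are classical, see [3, 4] and the survey [5]. For general convex constraints the limit problem was studied in [6, 7], and [7] contains estimates for this first approximation. The higher approximations known to us, such as [8, 9], concern special classes of problems and impose conditions on the points where the control changes its type. The difficulty is that every such junction may produce an interior layer, and smoothness does not make the junctions finite in number. For example, let $\varepsilon\dot z=u-z$, $u\in[0,1]$, and let the integrand be $z^2+(u-\phi(t))^2$ with a small smooth $\phi$. The reduced optimal control is $\max(\phi/2,0)$, and its junctions may form a Cantor set of positive measure.

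Here we obtain approximations of every order with no condition on the junctions. We take the problem of [1], in which both parts of the functional may depend on the fast state. We assume in addition that the matrices and the integrand are infinitely smooth and that the control set is semialgebraic. Each cycle of our method gains almost one power of $\varepsilon$ when the terminal cost separates, and almost half a power otherwise (Theorem 1). The reason is a regularity property: outside the terminal layer, the optimal solution and the iterates are within $O(\varepsilon^N)$ of piecewise polynomials with only $O(\varepsilon^{-\theta})$ pieces, for any $N,\theta>0$. The same property confines the fast problem to thin layers (Theorem 2). An example shows that uniform bounds on finitely many derivatives of the data are not enough.

Several ingredients are borrowed. Freezing the derivative of the fast variable is an old device for smooth equations, see e.g. [10], and our slow step is a defect correction in the sense of [11]. Its terminal cost is modelled on the limit problem of [6]. Lemma 1 uses Yomdin's way of estimating derivatives of semialgebraic functions [12]. Lemma 4 is a turnpike estimate, cf. [13], proved by the usual quadratic form for an exponential dichotomy.

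**2.** Functions and their domains may depend on $\varepsilon$, and all assertions concern sufficiently small $\varepsilon>0$. "Bounded" means bounded uniformly in $\varepsilon$. The letters $C,c$ denote positive constants independent of $\varepsilon$, and $\|\cdot\|$ is the supremum norm. We fix a nonempty compact convex set $U\subset R^r$, independent of $\varepsilon$. It is *semialgebraic*, that is, described by finitely many polynomial inequalities, as are polytopes and balls.

Let $v$ be a bounded vector function on a finite union $E\subset[0,1]$ of intervals. For $N>0$, $\alpha\ge0$ we write $v\in\mathcal P(N,\alpha)$ if $E$ can be divided into $O(\varepsilon^{-\alpha})$ intervals, called pieces, on each of which $v$ differs by at most $C\varepsilon^N$ from a polynomial of bounded degree. We call $v$ *tame* if $v\in\mathcal P(N,\alpha)$ for all $N,\alpha>0$. The degree and the constants may depend on $N$ and $\alpha$.

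Superimposing two partitions only adds the numbers of pieces. Hence a pair of functions from $\mathcal P(N,\alpha)$ is again in this class, and so is the restriction of such a function to a union of $O(\varepsilon^{-\alpha})$ intervals. We shall use Markov's inequality $\|\dot\Pi\|\le 2D^2|I|^{-1}\|\Pi\|$ for a polynomial $\Pi$ of degree $D$ on an interval $I$.

A map is called *smooth* if it is of class $C^\infty$ and it and each of its derivatives are bounded on bounded sets. A map $\Gamma(t,v)$ is called *admissible* if it is built by finitely many compositions from smooth maps and from maps
$$(t,v)\mapsto\operatorname{argmin}\{\varphi(u,t,v),\ u\in U\},\qquad \varphi \text{ smooth},\quad \varphi_{uu}\ge cI .$$
Admissible maps have bounded Lipschitz constants on bounded sets.

Lemma 1. *If $v\in\mathcal P(N,\alpha)$ and $\Gamma$ is admissible, then $\Gamma(t,v(t))\in\mathcal P(N,\alpha+\theta)$ for every $\theta>0$.*

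Proof. It is enough to treat the two kinds of maps from which $\Gamma$ is built. Take one piece and replace $v$ on it by its polynomial; this changes $\Gamma$ by $O(\varepsilon^N)$. Transform the piece affinely onto $[0,1]$. The argument $(t,v)$ becomes a bounded polynomial $\sigma(s)$ of bounded degree, and its derivatives are bounded. We must approximate $\Gamma(\sigma(s))$ within $O(\varepsilon^N)$ using $O(\varepsilon^{-\theta})$ pieces, with constants independent of $\sigma$. For smooth $\Gamma$ this is done by Taylor's formula on intervals of length $\varepsilon^\theta$.

Now let $u(s)$ minimize $\varphi(\cdot,\sigma(s))$ on $U$. This function has a bounded Lipschitz constant $C_1$. Divide $[0,1]$ into $O(1/\delta)$ intervals of length at most $\delta=\varepsilon^{\theta/2}$. Let $I$ be one of them and $s_0\in I$. Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ at $(u(s_0),\sigma(s_0))$ of a degree $j\ge\max(2,2N/\theta)$. Let $U'$ be the intersection of $U$ with the closed ball of radius $C_1\delta$ about $u(s_0)$.

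For $s\in I$ we have $u(s)\in U'$. On $U'$ the function $\tilde\varphi(\cdot,\sigma(s))$ is strictly convex and $|\tilde\varphi_u-\varphi_u|\le C\delta^j$. Hence its minimizer $\tilde u(s)$ on $U'$ is unique, and $|\tilde u(s)-u(s)|\le C\varepsilon^N$.

By the Tarski–Seidenberg theorem, the graphs of all these functions $\tilde u$ are fibres of one semialgebraic set. The parameters are the coefficients of $\tilde\varphi$ and $\sigma$, the centre and the radius of the ball, and the ends of $I$. We use the following consequence of cell decomposition [14, Chapters 3 and 7]. For such a family and any $l$, the domain of each member can be cut at a uniformly bounded number of points into intervals inside which every component is of class $C^{l+1}$, and each of its derivatives up to order $l+1$ is positive, negative or identically zero.

Let $\psi$ be a component of $\tilde u$ on such an interval, and let $\varrho(s)$ be the distance from $s$ to its ends. Then
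$$|\psi^{(i)}(s)|\le C\varrho(s)^{-i},\qquad 0\le i\le l.$$
This is clear for $i=0$. For $i\ge1$ the function $|\psi^{(i)}|$ is monotone, so it is at least $|\psi^{(i)}(s)|$ on an interval of length $\varrho(s)/2$ adjacent to $s$. Integration over this interval reduces the claim to the case $i-1$.

Where $\varrho\le\varepsilon^N$ we approximate the Lipschitz function $u$ by constants. The rest is a union of $O(\ln(1/\varepsilon))$ intervals, each no longer than its distance to the ends. Cut each of them into $\lceil\varepsilon^{-N/l}\rceil$ equal parts. On these parts the Taylor polynomials of $\tilde u$ of degree $l-1$ have error $O(\varepsilon^N)$. Altogether we have used $O(\varepsilon^{-\theta/2-N/l}\ln(1/\varepsilon))$ pieces, and it remains to take $l>2N/\theta$. ∎

Lemma 2. *Let $\lambda=\lambda(\varepsilon)>0$, and let $E$ consist of $O(\varepsilon^{-\alpha})$ intervals of total length $O(\lambda\varepsilon^{-\alpha})$. Let $v$ be continuously differentiable on each of them, with $v$ and $\lambda\dot v$ bounded. Suppose that*
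$$v\in\mathcal P(N',\beta)\ \Longrightarrow\ \lambda\dot v\in\mathcal P(N',\beta+\theta)\tag{1}$$
*whenever $0<N'\le N$, $\beta\ge\alpha$, $\theta>0$. Then $v\in\mathcal P(N,\alpha+\theta)$ for every $\theta>0$.*

Proof. Choose an integer $j$ with $\theta_1=N/j\le\theta/2$. Divide $E$ into $O(\varepsilon^{-\alpha-\theta_1})$ intervals of length at most $\lambda\varepsilon^{\theta_1}$. Approximation by constants gives $v\in\mathcal P(\theta_1,\alpha+\theta_1)$.

Suppose $v\in\mathcal P(i\theta_1,\beta)$ with $i<j$ and $\beta\ge\alpha+\theta_1$. By (1), $\lambda\dot v\in\mathcal P(i\theta_1,\beta+\theta/(2j))$. Superimpose the two partitions and integrate the approximating polynomial on each piece, starting from an exact value of $v$. This gives $v\in\mathcal P((i+1)\theta_1,\beta+\theta/(2j))$. After $j-1$ steps we have the assertion. ∎

Lemma 3. *Let $v$ be continuously differentiable on an interval, and let $\varepsilon\dot v$ be tame. Then for all $N,\theta>0$*
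$$\varepsilon\|\dot v\|_{L_1}\le C(\varepsilon^{1-\theta}\|v\|+\varepsilon^N).$$

Proof. Use $\varepsilon\dot v\in\mathcal P(N,\theta)$. On a piece $I$ there is a polynomial $\Pi$ of bounded degree with $|\varepsilon\dot v-\dot\Pi|\le C\varepsilon^N$ and $|\varepsilon v-\Pi|\le C\varepsilon^N|I|$. By Markov's inequality,
$$\int_I\varepsilon|\dot v|\,dt\le C\sup_I|\Pi|+C\varepsilon^N|I|\le C(\varepsilon\|v\|+\varepsilon^N|I|).$$
Now sum over the $O(\varepsilon^{-\theta})$ pieces. ∎

**3.** The problem to be solved is
$$J(u)=g(x(1))+\int_0^1f(x,u,t)\,dt\to\min,\qquad x=(y,z)\in R^n\times R^m,\quad u(t)\in U,\tag{2}$$
$$\dot y=A_1y+A_2z+B_1u,\qquad \varepsilon\dot z=\varepsilon A_3y+A_4z+B_2u,\qquad y(0)=y^0,\ z(0)=z^0.\tag{3}$$
We assume the following, with $\mu,L>0$ independent of $\varepsilon$.

- The matrices $A_i(t),B_i(t)$ and the function $f$ are smooth. The eigenvalues of $A_4(t)$ have real parts at most $-c$.
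- The functions $g$ and $f(\cdot,\cdot,t)-\mu|u|^2/2$ are convex. The gradients of $g$ and $f(\cdot,\cdot,t)$ have Lipschitz constant $L$.
- The vectors $y^0$, $z^0$ and $g'(0)$ are bounded.

A system with $A_3y$ in place of $\varepsilon A_3y$ takes the form (3) in the variable $z+A_4^{-1}A_3y$, see [1]. Its new coefficients depend on $\varepsilon$, which our assumptions permit.

The optimal control $\hat u$ is unique. It is characterized by (3) together with
$$-\dot p=A_1^Tp+\varepsilon A_3^Tq+f_y,\qquad p(1)=g_y(x(1)),\tag{4a}$$
$$-\varepsilon\dot q=A_2^Tp+A_4^Tq+f_z,\qquad \varepsilon q(1)=g_z(x(1)),\tag{4b}$$
$$u=\operatorname{argmin}\{f(x,u',t)+\langle B_1^Tp+B_2^Tq,u'\rangle,\ u'\in U\}.\tag{4c}$$
Put $w=(y,p)$ and $\xi=(z,q)$. After substitution of (4c), the differential equations become
$$\dot w=F(t,w,\xi),\qquad \varepsilon\dot\xi=G(t,w,\xi).$$
We denote the optimal solution by $(\hat w,\hat\xi)$.

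For every $d=(d^1,d^2)\in R^{2m}$ the equation $G(t,w,\xi)=d$ has a unique solution $\xi=\Xi(t,w,d)$. Indeed, it is equivalent to
$$z=z(u):=A_4^{-1}(d^1-\varepsilon A_3y-B_2u),\qquad q=-(A_4^T)^{-1}(d^2+A_2^Tp+f_z),$$
where $u$ minimizes on $U$ the strongly convex function
$$f(y,z(u),u,t)+\langle p,A_2z(u)+B_1u\rangle+\langle d^2,z(u)\rangle .$$
The maps (4c), $F$, $G$ and $\Xi$ are admissible. They are also globally Lipschitz in all arguments other than $t$, with bounded constants.

We write $\Delta$ for the difference of a quantity at two points or along two solutions. A convex function with $L$-Lipschitz gradient has a cocoercive gradient. Therefore
$$\langle\Delta f_x,\Delta x\rangle+\langle\Delta f_u,\Delta u\rangle\ge\mu|\Delta u|^2+L^{-1}|\Delta f_x|^2,\qquad \langle\Delta g',\Delta x\rangle\ge L^{-1}|\Delta g'|^2,\tag{5}$$
while (4c) implies
$$\langle\Delta f_u+B_1^T\Delta p+B_2^T\Delta q,\Delta u\rangle\le0.\tag{6}$$

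Lemma 4. *There is a constant $\gamma>0$ with the following property. Let $t_1-t_0\ge\varepsilon$, and suppose that on $[t_0,t_1]$*
$$\varepsilon\dot\xi=G(t,w,\xi),\qquad |\varepsilon\dot\xi'-G(t,w,\xi')|\le\rho.$$
*Then*
$$|\Delta\xi(t)|\le C\big(\rho+|\Delta z(t_0)|e^{-\gamma(t-t_0)/\varepsilon}+|\Delta q(t_1)|e^{-\gamma(t_1-t)/\varepsilon}\big).\tag{7}$$

Proof. Let $Q_1(t),Q_2(t)$ be the positive definite solutions of
$$A_4^TQ_1+Q_1A_4=-I,\qquad A_4Q_2+Q_2A_4^T=-I.$$
These matrices, their inverses and their derivatives are bounded. Put
$$V=\langle Q_1\Delta z,\Delta z\rangle-\langle Q_2\Delta q,\Delta q\rangle,\qquad W=\langle\Delta q,\Delta z\rangle+c_0V.$$
From the equations, (5) and (6) we have
$$\varepsilon\frac d{dt}\langle\Delta q,\Delta z\rangle\le-\mu|\Delta u|^2-L^{-1}|\Delta f_x|^2+C\rho|\Delta\xi|,$$
$$\varepsilon\dot V\le-|\Delta\xi|^2+C|\Delta\xi|\,(\varepsilon|\Delta\xi|+|\Delta u|+|\Delta f_x|+\rho).$$
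For a small fixed $c_0>0$ this gives, since $|W|\le C|\Delta\xi|^2$,
$$\varepsilon\dot W\le-c|\Delta\xi|^2+C\rho^2\le-2\gamma|W|+C\rho^2.\tag{8}$$
Moreover, $W\le C|\Delta z|^2$ and $-W\le C|\Delta q|^2$. Integrating (8) forwards from $t_0$ and backwards from $t_1$, we obtain
$$-C|\Delta q(t_1)|^2e^{-2\gamma(t_1-t)/\varepsilon}-C\rho^2\le W(t)\le C|\Delta z(t_0)|^2e^{-2\gamma(t-t_0)/\varepsilon}+C\rho^2 .$$
Now integrate the first inequality in (8) over a subinterval of length $\varepsilon$ containing $t$. It follows that $|\Delta\xi|$ is bounded by the right side of (7) at some point of this subinterval. Gronwall's inequality transfers the bound to $t$. ∎

Decreasing $\gamma$, we may assume that the fundamental matrix of $\varepsilon\dot z=A_4z$ is bounded by $Ce^{-\gamma(t-s)/\varepsilon}$ for $t\ge s$. Put
$$\tau=\gamma^{-1}\varepsilon\ln(1/\varepsilon),\qquad T=1-\tau .$$
Let $w$, $z(0)$ and $\varepsilon q(1)$ be bounded. By the Cauchy formula, a solution of $\varepsilon\dot\xi=G(t,w,\xi)$ on $[0,1]$ satisfies
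$$|z(t)|\le C,\qquad |q(t)|\le C(1+\varepsilon^{-1}e^{-\gamma(1-t)/\varepsilon}).\tag{9}$$
In particular, $\xi$ is bounded on $[0,T]$.

The next lemma is the main step. It says that the fast optimality system creates few new singularities, however its junctions are placed.

Lemma 5. *Let $w\in\mathcal P(N,\alpha)$ be continuous on $[0,T]$, and let $\xi$ be a bounded solution of $\varepsilon\dot\xi=G(t,w,\xi)$ there. Then $\xi\in\mathcal P(N,\alpha+\theta)$ for every $\theta>0$.*

Proof. Fix $0<\kappa<\min(1,\theta/3)$ and an integer $j\ge N/\kappa$. Call an interval *long* if its length is at least $\varepsilon^{1-\kappa}$.

We construct bounded piecewise polynomials $\xi^0,\dots,\xi^{j+1}$ of bounded degree, each defined on a union of long pieces. Start with $\xi^0=0$ on $[0,T]$. Given $\xi^i$, the function $\varepsilon\dot\xi^i$ is bounded by Markov's inequality. By Lemma 1 there is a piecewise polynomial $\xi^{i+1}$, on a refinement of the partition, such that
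$$|\xi^{i+1}-\Xi(t,w,\varepsilon\dot\xi^i)|\le C\varepsilon^N.$$
We then discard the pieces which are not long. If Lemma 1 is applied each time with $\kappa/(j+1)$ in place of $\theta$, the total number of retained and discarded pieces is $O(\varepsilon^{-\alpha-\kappa})$.

Let $I$ be a piece retained at the last step. All the $\xi^i$ are polynomials on $I$. With norms taken over $I$, the Lipschitz property of $\Xi$ and Markov's inequality give
$$\|\xi^{i+1}-\xi^i\|\le C\varepsilon\|\dot\xi^i-\dot\xi^{i-1}\|+C\varepsilon^N\le C\varepsilon^\kappa\|\xi^i-\xi^{i-1}\|+C\varepsilon^N,\qquad 1\le i\le j.$$
Hence $\|\xi^{j+1}-\xi^j\|\le C\varepsilon^N$, and $\xi^j$ differs from $\Xi(t,w,\varepsilon\dot\xi^j)$ by $O(\varepsilon^N)$. Applying $G$, we get
$$|\varepsilon\dot\xi^j-G(t,w,\xi^j)|\le C\varepsilon^N\quad\text{on } I.$$
By Lemma 4, $|\xi-\xi^j|\le C\varepsilon^N$ on $I$ outside two end intervals of length $\varepsilon^{1-\kappa}/3$.

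Let $E$ be the union of all these end intervals and all discarded pieces. It consists of $O(\varepsilon^{-\alpha-\kappa})$ intervals of total length $O(\varepsilon^{1-\alpha-2\kappa})$. On $E$ apply Lemma 2 with $\lambda=\varepsilon$ and with $\alpha+2\kappa$ in place of $\alpha$. Condition (1) follows from the differential equation and Lemma 1. Thus $\xi|_E\in\mathcal P(N,\alpha+3\kappa)$, which completes the proof. ∎

**4.** We now describe the method. For a continuous function $w=(y,p)$ and a vector $a\in R^n$, the *fast problem* is
$$g(a,z(1))+\int_0^1\big[f(y(t),z,u,t)+\langle p(t),A_2z+B_1u\rangle\big]dt\to\min,\tag{10}$$
$$\varepsilon\dot z=\varepsilon A_3y(t)+A_4z+B_2u,\qquad z(0)=z^0,\qquad u(t)\in U.$$
It has $m$ states. Its optimality conditions are
$$\varepsilon\dot\xi=G(t,w,\xi),\qquad z(0)=z^0,\qquad \varepsilon q(1)=g_z(a,z(1)).$$

Start with $w_0=0$. Given $w_k$, let $(u_k,\xi_k)$ solve (10) for $w=w_k$, $a=y_k(1)$. Put $d_k=\varepsilon\dot\xi_k$. Let $g_k(a)$ be the optimal value of (10) for $w=w_k$, as a function of $a$. Then solve the *reduced problem*
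$$g_k(y(1))+\int_0^1\big[f(y,z,u,t)+\langle d_k^2(t),z\rangle\big]dt\to\min,\tag{11}$$
$$\dot y=A_1y+A_2z+B_1u,\quad y(0)=y^0,\qquad d_k^1(t)=\varepsilon A_3y+A_4z+B_2u,\qquad u(t)\in U.$$
Here $z$ is eliminated algebraically, so (11) has $n$ states and no small parameter in the derivative. Its optimal state and costate form $w_{k+1}$. They satisfy
$$\dot w=F(t,w,\Xi(t,w,d_k)),\qquad y(0)=y^0,\qquad p(1)=g_k'(y(1)).\tag{12}$$

The function $g_k$ is convex, being a partial minimum of a jointly convex function. If $z^a$ is the optimal state for the parameter $a$, then
$$g_k(a')\le g_k(a)+\langle g_y(a,z^a(1)),a'-a\rangle+L|a'-a|^2/2.$$
Hence $g_k'(a)=g_y(a,z^a(1))$, and $g_k'$ has Lipschitz constant $L$.

We call $g$ *separable* if $g(y,z)=g^1(y)+g^2(z)$. In this case the solution of (10) does not depend on $a$, and $g_k=g^1+\mathrm{const}$.

Both subproblems need a stability estimate. Consider two solutions of the fast optimality system on $[s,1]$, where $1-s\ge\varepsilon$, with data $(w,a)$ and $(w',a')$ and with arbitrary initial states. Put
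$$\rho=\|w-w'\|,\qquad S_s^2=\int_s^1(|\Delta u|^2+|\Delta f_x|^2)\,dt+|\Delta g'|^2,$$
where $g'$ is evaluated at $(a,z(1))$ and $(a',z'(1))$.

Lemma 6. *We have*
$$\|\Delta\xi\|\le C(|\Delta z(s)|+\rho+S_s/\varepsilon),\qquad S_s^2\le C\big(\varepsilon|\Delta z(s)||\Delta\xi(s)|+(1-s)\rho^2+|\Delta a|^2\big).\tag{13}$$
*If the solutions are defined on $[0,1]$ and $\Delta z(0)=0$, then*
$$S_0+\varepsilon\|\Delta\xi\|+\max_{[0,T]}|\Delta\xi|\le C(\rho+|\Delta a|),\tag{14}$$
$$S_T+\|\Delta z\|_{L_2(T,1)}+\|\Delta q\|_{L_1(T,1)}\le C(\sqrt\tau\rho+|\Delta a|).\tag{15}$$

Proof. The Cauchy formula and Young's convolution inequality give the first estimate in (13), as well as
$$\|\Delta z\|_{L_2(s,1)}+\|\Delta q\|_{L_1(s,1)}\le C(\sqrt\varepsilon|\Delta z(s)|+\sqrt{1-s}\,\rho+S_s).\tag{16}$$
Next,
$$\varepsilon\frac d{dt}\langle\Delta q,\Delta z\rangle=\langle\Delta q,\varepsilon A_3\Delta y+B_2\Delta u\rangle-\langle A_2^T\Delta p+\Delta f_z,\Delta z\rangle.$$
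By (5) and (6), the right side is at most
$$-c(|\Delta u|^2+|\Delta f_x|^2)+C\rho(\rho+|\Delta z|+\varepsilon|\Delta q|).$$
At the final time, (5) gives
$$\varepsilon\langle\Delta q(1),\Delta z(1)\rangle=\langle\Delta g_z,\Delta z(1)\rangle\ge c|\Delta g'|^2-C|\Delta a|^2 .$$
Integrating and using (16), we find
$$cS_s^2\le\varepsilon|\Delta z(s)||\Delta q(s)|+C|\Delta a|^2+C\sqrt{1-s}\,\rho\,\big(\sqrt\varepsilon|\Delta z(s)|+\sqrt{1-s}\,\rho+S_s\big).$$
This proves (13).

For $s=0$, (13) bounds the first two terms in (14). The third is bounded by Lemma 4 on $[0,1]$, because $G$ is Lipschitz in $w$ and $e^{-\gamma\tau/\varepsilon}=\varepsilon$. Finally, (13) and (16) with $s=T$, together with (14), give (15). ∎

Lemma 7. *In (12), let $d_k$ be any function from $L_\infty$ and $g_k$ any convex function whose gradient has Lipschitz constant $L$. Let $w$ solve (12). Let $w'$ solve (12) with a function $R$ added to the differential equation and a vector $R_1$ added to the terminal condition. Then*
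$$\|w-w'\|\le C(\|R\|_{L_1}+|R_1|).$$

Proof. Denote $\eta=\|R\|_{L_1}+|R_1|$. Define $\xi$ and $u$ along both solutions by $\Xi$ and (4c). Then
$$\varepsilon A_3\Delta y+A_4\Delta z+B_2\Delta u=0,\qquad A_2^T\Delta p+A_4^T\Delta q+\Delta f_z=0.\tag{17}$$
Consequently,
$$\frac d{dt}\langle\Delta p,\Delta y\rangle\le\langle B_1^T\Delta p+B_2^T\Delta q,\Delta u\rangle-\langle\Delta f_x,\Delta x\rangle+2|R||\Delta w| .$$
Integrate, using (5), (6) and the cocoercivity of $g_k'$. This gives
$$S^2:=\|\Delta u\|_{L_2}^2+\|\Delta f_x\|_{L_2}^2+|\Delta g_k'|^2\le C\eta\|\Delta w\|.$$
On the other hand, eliminate $\Delta z$ and $\Delta q$ by (17) from the equations for $\Delta y$ and $\Delta p$. Gronwall's inequality gives $\|\Delta w\|\le C(S+\eta)$. The two estimates imply the assertion. ∎

Theorem 1. *Let $U$ be compact, convex and semialgebraic, and let the assumptions of part 3 hold. Put $\nu=1$ if $g$ is separable and $\nu=1/2$ otherwise. For every $k$ and every $\theta>0$ there are $C$ and $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
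$$\|w_k-\hat w\|+\|u_k-\hat u\|_{L_2}+\max_{[0,T]}\big(|u_k-\hat u|+|\xi_k-\hat\xi|\big)\le C\varepsilon^{\nu k-\theta},\tag{18}$$
$$\|u_k-\hat u\|+\|\xi_k-\hat\xi\|\le C\varepsilon^{\nu k-1-\theta},\tag{19}$$
$$J(u_k)-J(\hat u)\le\begin{cases}C\varepsilon^{2k-\theta}&\text{if } g \text{ is separable},\\ C\varepsilon^{k-1/2-\theta}&\text{otherwise.}\end{cases}\tag{20}$$
*Moreover, $\hat w,\hat\xi,\hat u$ and, for each $k$, the functions $w_k,\xi_k,d_k$ are tame on $[0,T]$.*

Proof. *Boundedness.* The Cauchy formulas give
$$\|\hat z\|\le C(1+\varepsilon\|\hat y\|),\qquad \|\hat y\|\le C(1+\|\hat z\|),$$
so $\hat x$ is bounded. Likewise $\|\hat q\|_{L_1}\le C(1+\|\hat p\|)$ and $\|\hat p\|\le C(1+\varepsilon\|\hat q\|_{L_1})$. Hence $\hat w$ is bounded and $\hat\xi$ satisfies (9).

If $w_k$ is bounded, then $\xi_k$ satisfies (9). Thus $d_k^1$ and $\varepsilon d_k^2$ are bounded on $[0,1]$, and $d_k$ is bounded on $[0,T]$. The states in (11) are therefore bounded. So is $g_k'(y_{k+1}(1))$, and then so is $p_{k+1}$ by its linear equation. By induction, every $w_k$ is bounded.

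*Tameness.* All functions in this step are restricted to $[0,T]$. If $\hat w\in\mathcal P(N',\beta)$, then $\hat\xi\in\mathcal P(N',\beta+\theta/2)$ by Lemma 5. Lemma 1 then gives $F(t,\hat w,\hat\xi)\in\mathcal P(N',\beta+\theta)$. This is condition (1) with $\lambda=1$, $\alpha=0$, so $\hat w$ is tame. By Lemmas 5 and 1, $\hat\xi$, $\hat u$ and $\hat d=G(t,\hat w,\hat\xi)$ are tame too.

In the same way, if $w_k$ is tame, then so are $\xi_k$ and $d_k$. Lemmas 1 and 2, applied to (12), show that $w_{k+1}$ is tame. Since $w_0=0$, this holds for all $k$.

*The gain of one cycle.* Put $\rho_k=\|w_k-\hat w\|$. The function $\hat w$ satisfies (12) with the residuals
$$R=F(t,\hat w,\hat\xi)-F(t,\hat w,\Xi(t,\hat w,d_k)),\qquad R_1=g_y(\hat x(1))-g_k'(\hat y(1)).$$
The pair $(\hat u,\hat\xi)$ solves (10) for the data $(\hat w,\hat y(1))$. We compare it with $(u_k,\xi_k)$ by Lemma 6. Here $|\Delta a|\le\rho_k$, and for separable $g$ we may take $\Delta a=0$.

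On $[0,T]$ we use $\hat\xi=\Xi(t,\hat w,\hat d)$, which gives $|R|\le C|\hat d-d_k|$. The difference $\hat d-d_k=\varepsilon\frac d{dt}(\hat\xi-\xi_k)$ is tame. By Lemma 3 and (14),
$$\int_0^T|R|\,dt\le C(\varepsilon^{1-\theta}\rho_k+\varepsilon^N).$$

On $[T,1]$ we use $\xi_k=\Xi(t,w_k,d_k)$ and the form of $F$:
$$|R|\le|F(t,\hat w,\hat\xi)-F(t,w_k,\xi_k)|+C\rho_k\le C(\rho_k+|\Delta z|+|\Delta u|+\varepsilon|\Delta q|).$$
By (15) and the Cauchy–Schwarz inequality,
$$\int_T^1|R|\,dt\le C(\tau\rho_k+\sqrt\tau|\Delta a|)\le C\tau^\nu\rho_k .$$

For separable $g$ we have $R_1=0$. In general, $R_1$ is the difference of the values of $g_y$ for two fast problems with data $\hat w$ and $w_k$ and with the same $a=\hat y(1)$. Thus $|R_1|\le C\sqrt\tau\rho_k$ by (15).

Lemma 7 now yields
$$\rho_{k+1}\le C(\varepsilon^{1-\theta}+\tau^\nu)\rho_k+C\varepsilon^N,$$
where $C$ depends on $k,N,\theta$. Since $\rho_0$ is bounded and $N,\theta$ are arbitrary, $\rho_k\le C\varepsilon^{\nu k-\theta}$. Estimates (18) and (19) follow from (14) and the Lipschitz property of (4c).

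*The functional.* Let $\tilde x,\tilde p,\tilde q$ solve (3), (4a), (4b) for the control $u_k$. Since $\|u_k-\hat u\|_{L_2}\le C\rho_k$, the state equations give
$$\|\tilde y-y_k\|\le C\rho_k,\qquad \|\tilde z-z_k\|\le C\varepsilon\rho_k .$$
Together with $S_0\le C\rho_k$, this shows that $g'$ and $f_x$ along $(\tilde x,u_k)$ differ from their optimal values by $O(\rho_k)$, the latter in $L_2$. Hence $\|\tilde p-p_k\|\le C\rho_k$.

The terminal value of $\tilde q-q_k$ is $O(\rho_k)$ for separable $g$ and $O(\rho_k/\varepsilon)$ in general. Therefore $\|\tilde q-q_k\|_{L_2}\le C\varepsilon^{\nu-1}\rho_k$. It follows that the gradient
$$J'(u_k)=f_u(\tilde x,u_k,t)+B_1^T\tilde p+B_2^T\tilde q$$
differs in $L_2$ by $O(\varepsilon^{\nu-1}\rho_k)$ from
$$H_k=f_u(y_k,z_k,u_k,t)+B_1^Tp_k+B_2^Tq_k.$$
By (4c), $\langle H_k,u_k-\hat u\rangle_{L_2}\le0$. Convexity gives
$$J(u_k)-J(\hat u)\le\langle J'(u_k)-H_k,u_k-\hat u\rangle_{L_2}\le C\varepsilon^{\nu-1}\rho_k^2,$$
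which proves (20). ∎

**5.** In the time $t/\varepsilon$, problem (10) has horizon $1/\varepsilon$. We show that on almost all of this horizon it can be replaced by a fixed number of pointwise minimizations.

Fix $0<\kappa<1/2$ and $N>1$, and put $h=\varepsilon^{1-\kappa}$. Take $K\in C_0^\infty(-1,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,D$. Extending functions by zero outside $[0,1]$, put
$$(Mv)(t)=\int K(s)\,v(t+hs)\,ds.$$
This operator locally reproduces polynomials of degree $D$, and
$$\Big|\varepsilon\frac d{dt}Mv(t)\Big|\le C\varepsilon^\kappa\sup_{|s-t|\le h}|v(s)|.\tag{21}$$

Given a continuous approximation $\tilde w$ of $w_k$, proceed as follows.

(a) Compute $\xi^0=0$, $\xi^{i+1}=\Xi(t,\tilde w,\varepsilon\frac d{dt}M\xi^i)$ for $i<j$, and $\bar\xi=M\xi^j$.

(b) Mark the points $0$, $1$ and all $t$ at which $|\varepsilon\frac d{dt}\bar\xi-G(t,\tilde w,\bar\xi)|>\varepsilon^N$. Let $E$ be the set of points of $[0,1]$ at distance at most $h$ from the marked set.

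(c) On each component $[t_0,t_1]$ of $E$, solve the fast problem with data $(\tilde w,\tilde y(1))$. If $t_0>0$, use the initial state $\bar z(t_0)$. If $t_1<1$, replace $g$ by $\varepsilon\langle\bar q(t_1),z(t_1)\rangle$.

The problems in (c) are independent of each other. Let $\tilde\xi$ consist of their solutions on $E$ and of $\bar\xi$ elsewhere, and let $\tilde u$ be given by (4c). Let $\tilde g(a)$ be the optimal value on the last component, as a function of the first argument of $g$.

Theorem 2. *Under the assumptions of Theorem 1, fix $k,N,\kappa$ and let $\|\tilde w-w_k\|\le C\varepsilon^{N+1}$. Let the integers $D$ and $j$, independent of $\varepsilon$, be sufficiently large. Then $E$ has $O(\varepsilon^{-\kappa})$ components of total length $O(\varepsilon^{1-2\kappa})$, and*
$$\|\tilde u-u_k\|+\|\tilde\xi-\xi_k\|\le C\varepsilon^{N-1}.$$
*The state and costate of (11), with $G(t,\tilde w,\tilde\xi)$ and $\tilde g$ in place of $d_k$ and $g_k$, differ from $w_{k+1}$ by $O(\varepsilon^{N-1})$.*

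Proof. Since $d_k\in\mathcal P(N+2,\kappa)$, the interval $[0,T]$ has a partition into $O(\varepsilon^{-\kappa})$ pieces on each of which
$$|\xi_k-\Pi|+\varepsilon|\dot\xi_k-\dot\Pi|\le C\varepsilon^{N+1}$$
for a polynomial $\Pi$ of bounded degree. Let $D$ be at least this degree. At distance more than $h$ from the ends of the pieces,
$$|M\xi_k-\xi_k|+\Big|\varepsilon\frac d{dt}M\xi_k-d_k\Big|\le C\varepsilon^{N+1}.$$
Using $\xi_k=\Xi(t,w_k,d_k)$ and (21), we obtain by induction
$$|\xi^i-\xi_k|\le C(\varepsilon^{i\kappa}+\varepsilon^{N+1})$$
at all points of $[0,T]$ at distance more than $ih$ from these ends.

Let $j\kappa\ge N+1$. At distance more than $(j+1)h$ from the ends, the residual in (b) is $O(\varepsilon^{N+1})$, so there are no marked points. Note that $\tau<h$. Hence $E$ has length $O(\varepsilon^{-\kappa}h)$. Each component has length at least $h$, which bounds their number.

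Let $t$ lie outside $E$, or be an end of a component other than $0$ and $1$. Then $(t-h,t+h)$ contains no marked point. The function $\bar\xi$ is bounded and $\xi_k=O(1/\varepsilon)$. Lemma 4 on $[t-h,t+h]$ therefore gives $|\bar\xi(t)-\xi_k(t)|\le C\varepsilon^N$. Another application of Lemma 4 gives the same estimate for $\tilde\xi$ on every component except the last.

On the last component $[s,1]$, (13) gives
$$\|\Delta\xi\|\le C(\varepsilon^N+S_s/\varepsilon),\qquad S_s^2\le C(\varepsilon^{2N+1}+\varepsilon^NS_s).$$
Thus $S_s\le C\varepsilon^N$ and $\|\Delta\xi\|\le C\varepsilon^{N-1}$. The estimate for $\tilde u$ follows from (4c).

Finally, let $a=y_{k+1}(1)$. By Lemma 4, the solution of (10) for $(w_k,a)$ differs from $\xi_k$ at $s\le1-h$ by $O(\varepsilon^{-1}e^{-\gamma h/\varepsilon})$. The preceding argument therefore applies with this $a$ and gives $|\tilde g'(a)-g_k'(a)|\le C\varepsilon^N$. So $w_{k+1}$ satisfies the modified system (12) with residuals $O(\varepsilon^{N-1})$, and Lemma 7 completes the proof. ∎

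For any fixed number of cycles one may start with a large $N$ and decrease it by $2$ in each cycle. Then (18)–(20) remain valid when every fast problem is replaced by (a)–(c). For (20) we use that $J$ has a bounded Lipschitz constant in the supremum norm.

**6.** Bounds on all derivatives of the data cannot be replaced in Theorem 1 by bounds on finitely many. Let $l\ge1$ and $\lambda=\varepsilon^{2l}$, and consider
$$\dot y=u,\qquad \varepsilon\dot z=u-z,\qquad y(0)=z(0)=0,\qquad u\in[0,1],$$
$$J=\frac12\Big(y(1)-\frac{2\lambda}\pi\Big)^2+\frac12\int_0^1\big[z^2+(u-\lambda\psi)^2\big]dt,\qquad \psi(t)=\sin(t/\varepsilon^2).$$
The derivatives of the data up to order $l$ are bounded, and all other assumptions hold. We claim that for every $k$ there is $c_k>0$ with
$$\|w_k-\hat w\|\ge c_k\varepsilon^{2l}\quad\text{for small }\varepsilon.\tag{22}$$

Divide the control, the states and the costates by $\lambda$. The costate $p$ is constant. For bounded $p$ the upper constraint is inactive, and (4c) reads $u=(\psi-p-q)_+$. Put
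$$\omega(b)=\frac1{2\pi}\int_0^{2\pi}(\sin s-b)_+\,ds.$$
Then $\omega(0)=1/\pi$ and $-1\le\omega'\le0$, with strict inequalities on $(-1,1)$.

Given $p$, define $b$ by $b-\omega(b)=p$. The control $(\psi-b)_+$ has mean $\omega(b)$ and period $2\pi\varepsilon^2$. Hence the corresponding $z$ and $q$ tend to $\omega(b)$ in $L_2$. This control is thus optimal for (10) with a linear perturbation that tends to zero in $L_2$. By strong convexity, the solution of (10) satisfies
$$u-(\psi-b)_+\to0,\qquad q\to\omega(b)\quad\text{in } L_2,$$
locally uniformly in $p$. The monotone equation $\hat p+2/\pi=\int_0^1\hat u\,dt$ now gives $\hat p\to-1/\pi$, which corresponds to $b=0$.

The reduced problem (11) amounts to the equation
$$p_{k+1}+\frac2\pi=\frac12\int_0^1(\psi-p_{k+1}+u_k-q_k)_+\,dt .$$
By induction, $p_k$ has a limit $\bar p_k=b_k-\omega(b_k)$ as $\varepsilon\to0$. With $\eta=\bar p_{k+1}-\bar p_k$, the limit equation is
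$$\bar p_{k+1}+\frac2\pi=\begin{cases}\omega(b_k+\eta/2),&\eta\ge0,\\ \tfrac12\big(\omega(b_k)+\omega(b_k+\eta)\big),&\eta\le0.\end{cases}\tag{23}$$

Suppose $b_k\ne0$ and $b_{k+1}=0$. The left side of (23) is then $\omega(0)$, and $\eta=e-b_k$, where $e=\omega(b_k)-\omega(0)$. If $b_k<0$, then $0<e<-b_k$, and the right side is $\omega((b_k+e)/2)>\omega(0)$. If $b_k>0$, then $e<0$ and $\omega(e)<\omega(0)-e$, so the right side is less than $\omega(0)$. Both cases are impossible. Since $\bar p_0=0$, we conclude that $\bar p_k\ne-1/\pi$ for all $k$. This proves (22).

**7.** We conclude that, for smooth linear-convex problems with a stable fast subsystem and strong convexity in the control, a compact convex semialgebraic constraint does not limit the accuracy of order reduction. Any power of $\varepsilon$ is reached by a fixed number of reduced problems, pointwise minimizations, and independent fast problems on layers whose total length in the fast time is $O(\varepsilon^{-\theta})$. The layers are found from a computable residual, so the junctions need not be known, isolated or transversal.

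The steps are harder than those of [1], and the smoothness required is greater. When $g$ is not separable, the terminal cost of the reduced problem is itself the value function of one layer problem. As with asymptotic expansions, the constants depend on $k$, and we do not claim convergence as $k\to\infty$ for a fixed $\varepsilon$.
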